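# THREE *t*'s SUFFICE! AN ELEMENTARY PROOF OF CONFIDENCE FOR PLAUSIBLE SCREENING WITH GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Eckman, Plumlee, and Nelson (2021): plausible screening with gradients attains finite-sample and asymptotic confidence with a cutoff that does not depend on the dimension. The proof uses three one-sided Student $t$ bounds at each simulated solution and the monotonicity of the $t$ density. It requires no multivariate distribution theory. It also shows that the guarantee holds with a strictly smaller cutoff, which is available with as few as two replications per solution.

## 1 INTRODUCTION

Suppose that a simulation model has a convex performance function and that each replication reports a noisy value and a noisy gradient. After simulating a few solutions, a decision-maker would like to discard others without simulating them, while running little risk of discarding a near-optimal one.

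Plausible screening (Eckman et al. 2022) uses the structure of the performance function to make such decisions; Zhao et al. (2025) give a tutorial on the area. Eckman et al. (2021), henceforth EPN, introduced plausible screening with gradients (PSG). Their main result, Theorem 1, states that PSG retains each near-optimal solution with probability at least $1-\alpha$ when its cutoff is a quantile of the maximum of scaled $F$ random variables.

The only proof of this theorem that we know is the one in EPN's appendix. It describes a polyhedron by Fourier–Motzkin elimination, maximizes linear functions over a product of ellipsoids, and factors the constraint matrix to pass to two-dimensional ellipsoids. It then invokes the exact distribution of Hotelling's $T^2$ statistic (Anderson 1984, Theorem 5.2.2). The simultaneous intervals of Roy and Bose (1953) could shorten the algebra, but they rest on the same distribution theorem.

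Our proof removes that theorem along with the reduction to it, and works instead with scalar sample means. Combining Student bounds through Bonferroni's inequality is the method of Dunn (1958, 1961). Comparisons with $F$-based intervals appear in her work and in Alt and Spruill (1977) and Mi and Sampson (1993). Splitting the error across independently simulated systems is standard in subset selection, and Zhao and Eckman (2026) develop it systematically, with confidence regions tailored to the screening question. What we add is that PSG needs only three one-sided bounds per solution, together with a short inequality showing that EPN's cutoff pays for all three at every admissible sample size and confidence level.

Section 2 states EPN's theorem. Section 3 gives a sufficient condition for confidence in terms of $t$ tails, and Section 4 shows that EPN's cutoff satisfies it. Section 5 treats gradient-only screening and consistency, and Section 6 concludes. Proofs are in the appendix; Appendix 7.1 is the whole proof of the main theorem.

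## 2 SETTING AND GOALS

The model, the screening rule, and the guarantees in this section are EPN's.

### 2.1 Performance and Gradient Estimators

Let $\mu$ be a differentiable convex function on $\mathscr{X}\subseteq\mathbb{R}^q$, so that $\mu(x)+(x'-x)^\top\nabla\mu(x)\le\mu(x')$ for all $x,x'\in\mathscr{X}$. Given a tolerance $\delta\ge0$, the *acceptable* solutions form the set

$$\mathscr{A}\equiv\Big\{x_0\in\mathscr{X}:\mu(x_0)\le\inf_{x\in\mathscr{X}}\mu(x)+\delta\Big\}.$$

Fixed solutions $x_1,\dots,x_k\in\mathscr{X}$ are simulated independently of one another. At $x_i$ we observe i.i.d. vectors $Z_1(x_i),\dots,Z_{n_i}(x_i)$ with mean $\zeta_i\equiv(\mu(x_i),\nabla\mu(x_i)^\top)^\top$ and finite, positive definite covariance matrix $\Psi_i$. Their sample mean is $\widehat\zeta_i$ and their sample covariance matrix, with divisor $n_i-1$, is $\widehat\Psi_i$. Write $\mathsf{n}\equiv(n_1,\dots,n_k)$. Only the finite-sample statements assume that

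$$Z_\ell(x_i)\sim\mathscr{N}(\zeta_i,\Psi_i)\quad\text{for all } i \text{ and } \ell. \tag{1}$$

### 2.2 The Screening Rule

For a deterministic cutoff $\mathsf{D}>0$, which may depend on $\mathsf{n}$, and a vector $a\in\mathbb{R}^{q+1}$, let

$$L_i(a)\equiv a^\top\widehat\zeta_i-\sqrt{\frac{\mathsf{D}}{n_i}\,a^\top\widehat\Psi_i\,a}. \tag{2}$$

This is the sample mean of the scalars $a^\top Z_\ell(x_i)$ minus $\sqrt{\mathsf{D}}$ standard errors, the usual lower confidence bound for $a^\top\zeta_i$. For a candidate solution $x_0$, put

$$u_i\equiv\begin{pmatrix}1\\x_0-x_i\end{pmatrix},\qquad v\equiv\begin{pmatrix}-1\\\mathbf{0}_q\end{pmatrix},\qquad w_i\equiv u_i+v=\begin{pmatrix}0\\x_0-x_i\end{pmatrix}.$$

PSG retains the set

$$\mathscr{S}^{\mathrm{PSG}}_{\mathsf{n}}=\big\{x_0\in\mathscr{X}: L_i(u_i)+L_j(v)\le\delta\ \text{ and }\ L_i(w_i)\le\delta\ \text{ for all } i,j\big\}. \tag{3}$$

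Substituting (2) into (3) gives exactly Equation (5) of EPN. They also describe this set through ellipsoids, which requires each $\widehat\Psi_i$ to be invertible. For completeness, Appendix 7.2 checks that the two descriptions agree.

### 2.3 Confidence

As in EPN's Definitions 1 and 2, the confidence level satisfies $1-\alpha\in(1/2,1)$.

**Definition 1** A random set $\mathscr{S}_{\mathsf{n}}$ has *finite-sample confidence* at sample sizes $\mathsf{n}$ if $\mathbb{P}(x_0\in\mathscr{S}_{\mathsf{n}})\ge1-\alpha$ for every differentiable convex $\mu$ and every $x_0\in\mathscr{A}$. It has *asymptotic confidence* if, for every such $\mu$ and $x_0$, $\liminf\mathbb{P}(x_0\in\mathscr{S}_{\mathsf{n}})\ge1-\alpha$ as $\min_i n_i\to\infty$.

Our goal is the following result.

**Theorem 1** (EPN, Theorem 1) Suppose that $\min_i n_i\ge3$ and that

$$\mathbb{P}\left(\max_{i=1,\dots,k}\frac{2(n_i-1)}{n_i-2}F_{2,n_i-2}\le\mathsf{D}\right)=1-\alpha, \tag{4}$$

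where the $k$ variables are independent and $F$-distributed with the indicated degrees of freedom. Then $\mathscr{S}^{\mathrm{PSG}}_{\mathsf{n}}$ has finite-sample confidence when (1) holds, and asymptotic confidence whether or not (1) holds.

## 3 SCREENING WITH THREE ONE-SIDED BOUNDS

Rule (3) uses the data at $x_i$ through only three numbers:

- $L_i(u_i)$, a lower bound on the height at $x_0$ of the tangent plane at $x_i$;
- $-L_i(v)$, an upper bound on $\mu(x_i)$;
- $L_i(w_i)$, a lower bound on the rise of that tangent plane from $x_i$ to $x_0$.

An acceptable solution can be lost only if one of these bounds is wrong. Under (1), each is wrong with probability at most

$$p_i\equiv\mathbb{P}\big(T_{n_i-1}>\sqrt{\mathsf{D}}\big),$$

where $T_\nu$ has the $t$ distribution with $\nu$ degrees of freedom. This leads to the following criterion, in which $y^+\equiv\max\{y,0\}$.

**Theorem 2** Suppose that $\min_i n_i\ge2$ and that $\mathsf{D}$ is chosen so that

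$$\prod_{i=1}^k(1-3p_i)^+\ge1-\alpha. \tag{5}$$

Then both conclusions of Theorem 1 hold.

The number of bounds is three whatever the value of $q$, which explains why the cutoff need not depend on the dimension.

## 4 COMPARING THE CUTOFFS

It remains to connect (4) with (5). The square root of the $i$th scaled variable in (4) has density proportional to $rf(r)$ on $r>0$, where $f$ is the density of $T_{n_i-1}$. The factor $r$ moves mass into the tail, and the monotonicity of $f$ is enough to bound how much.

**Lemma 1** Let $\nu\ge2$ and $c>0$, and set $p\equiv\mathbb{P}(T_\nu>c)$ and $\beta\equiv\mathbb{P}\big(\tfrac{2\nu}{\nu-1}F_{2,\nu-1}\le c^2\big)$. Then

$$2(1+\beta)\,p\le1-\beta.$$

In particular, $\beta>1/2$ implies $1-3p>\beta$.

The condition $\beta>1/2$ is exactly what the assumption $1-\alpha>1/2$ supplies, so Theorem 1 follows from Theorem 2. Since the last inequality is strict, the cutoff can also be lowered.

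**Corollary 1** If $\min_i n_i\ge2$, a unique cutoff $\mathsf{D}^*$ gives equality in (5), and it delivers both confidence guarantees. If $\min_i n_i\ge3$, then $\mathsf{D}^*$ is strictly smaller than the cutoff in (4). On every data set, it screens out all solutions that the cutoff in (4) screens out.

For example, EPN's experiment has $k=5$, $n_i=20$, and $1-\alpha=0.95$. There (4) gives $\mathsf{D}\approx12.6$, whereas $\mathsf{D}^*\approx9.2$, so every margin in (2) shrinks by about 15%. EPN suggested, on numerical evidence, that a tighter cutoff should exist.

## 5 GRADIENT-ONLY SCREENING AND CONSISTENCY

EPN's other statistical guarantees follow from the same viewpoint; none is needed for Theorem 1. Their gradient-only method retains

$$\mathscr{S}^{\mathrm{PSOG}}_{\mathsf{n}}\equiv\{x_0\in\mathscr{X}:L_i(w_i)\le\delta\text{ for all } i\},$$

and so uses one bound per solution. The noiseless versions of the two rules are

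$$\mathsf{S}^{\mathsf{G}}\equiv\{x_0\in\mathscr{X}:u_i^\top\zeta_i+v^\top\zeta_j\le\delta\text{ for all } i,j\},\qquad \mathsf{S}^{\mathsf{OG}}\equiv\{x_0\in\mathscr{X}:w_i^\top\zeta_i\le\delta\text{ for all } i\}.$$

**Theorem 3** (EPN, Theorems 2–4, extended to $\mathsf{D}^*$) Let PSG use either $\mathsf{D}^*$ or the cutoff in (4), and let PSOG use the cutoff for which $\prod_i(1-p_i)=1-\alpha$.

(a) For $\min_i n_i\ge2$, the set $\mathscr{S}^{\mathrm{PSOG}}_{\mathsf{n}}$ has both confidence properties in Theorem 1.

(b) As $\min_i n_i\to\infty$, we have $\mathbb{P}(x_0\in\mathscr{S}^{\mathrm{PSG}}_{\mathsf{n}})\to0$ for $x_0\notin\mathsf{S}^{\mathsf{G}}$ and $\mathbb{P}(x_0\in\mathscr{S}^{\mathrm{PSOG}}_{\mathsf{n}})\to0$ for $x_0\notin\mathsf{S}^{\mathsf{OG}}$.

## 6 CONCLUSION

We derived the confidence of PSG from the tangent-plane inequality, the one-sample $t$ bound, and two one-line integral estimates. The proof inverts no matrix. It therefore covers $n_i\le q+1$ and $x_0=x_i$, two cases allowed by Theorem 1 in which matrices inverted in the original argument are singular.

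We do not claim that $\mathsf{D}^*$ is the smallest valid cutoff. The union bound ignores the relation $w_i=u_i+v$, and using it might give a further reduction.

## REFERENCES

Alt, F., and C. Spruill. 1977. "A Comparison of Confidence Intervals Generated by the Scheffé and Bonferroni Methods". *Communications in Statistics: Theory and Methods* 6(15):1503–1510.

Anderson, T. W. 1984. *An Introduction to Multivariate Statistical Analysis*. 2nd ed. New York: John Wiley & Sons.

Dunn, O. J. 1958. "Estimation of the Means of Dependent Variables". *Annals of Mathematical Statistics* 29(4):1095–1111.

Dunn, O. J. 1961. "Multiple Comparisons Among Means". *Journal of the American Statistical Association* 56(293):52–64.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2021. "Flat Chance! Using Stochastic Gradient Estimators to Assess Plausible Optimality for Convex Functions". In *Proceedings of the 2021 Winter Simulation Conference*. Version with appendix.

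Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.

Mi, J., and A. R. Sampson. 1993. "A Comparison of the Bonferroni and Scheffé Bounds". *Journal of Statistical Planning and Inference* 36(1):101–105.

Roy, S. N., and R. C. Bose. 1953. "Simultaneous Confidence Interval Estimation". *Annals of Mathematical Statistics* 24(4):513–536.

Student. 1908. "The Probable Error of a Mean". *Biometrika* 6(1):1–25.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Zhao, J., and D. J. Eckman. 2026. "One-Shot Screening of Simulated Systems for Acceptability". arXiv:2609.04400.

Zhao, J., G. Keslin, D. J. Eckman, and B. L. Nelson. 2025. "Methods of Plausible Inference: The Definitive Cookbook". In *Proceedings of the 2025 Winter Simulation Conference*.

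## 7 APPENDIX

### 7.1 Confidence Results

The only statistical input is the validity of the one-sample $t$ bound. Let $\bar Y$ and $s^2$ be the sample mean and variance of $n\ge2$ i.i.d. real random variables with mean $m$ and finite variance. Then

$$\mathbb{P}\big(\bar Y-cs/\sqrt n>m\big)\le\mathbb{P}(T_{n-1}>c)+\varepsilon_n\quad\text{for all } c>0, \tag{6}$$

where $\varepsilon_n$ does not depend on $c$, equals $0$ for normal data, and tends to $0$ in general.

Indeed, for constant data the left side is $0$, and for nonconstant normal data (6) is Student's (1908) theorem. Otherwise $\mathbb{P}(s=0)\to0$, and both $\sqrt n(\bar Y-m)/s$ and $T_{n-1}$ converge in distribution to $\mathscr{N}(0,1)$ by the Central Limit Theorem and Slutsky's lemma. Distribution functions that converge to a continuous one do so uniformly (van der Vaart 1998, Lemma 2.11), which gives (6).

*Proof of Theorem 2.* Let $x_0\in\mathscr{A}$. By convexity and acceptability,

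$$u_i^\top\zeta_i=\mu(x_i)+(x_0-x_i)^\top\nabla\mu(x_i)\le\mu(x_0)\le\mu(x_j)+\delta\quad\text{for all } i,j.$$

That is, $u_i^\top\zeta_i+v^\top\zeta_j\le\delta$, and taking $j=i$ gives $w_i^\top\zeta_i\le\delta$. By (3), $x_0$ is therefore retained whenever all of the events

$$E_i\equiv\big\{L_i(a)\le a^\top\zeta_i\text{ for } a=u_i,v,w_i\big\},\qquad i=1,\dots,k,$$

occur. Apply (6) with $c=\sqrt{\mathsf{D}}$ to each of the $3k$ scalar samples $a^\top Z_1(x_i),\dots,a^\top Z_{n_i}(x_i)$, and let $\varepsilon\ge0$ be the largest error term. The union bound gives $\mathbb{P}(E_i)\ge1-3p_i-3\varepsilon$. The events $E_i$ are independent, so

$$\mathbb{P}\big(x_0\in\mathscr{S}^{\mathrm{PSG}}_{\mathsf{n}}\big)\ge\prod_{i=1}^k(1-3p_i-3\varepsilon)^+\ge1-\alpha-3k\varepsilon.$$

The last step uses (5): in a product of numbers in $[0,1]$, lowering one factor by at most $3\varepsilon$ lowers the product by at most $3\varepsilon$. Under (1) we have $\varepsilon=0$, and in general $\varepsilon\to0$ as $\min_i n_i\to\infty$. □

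*Proof of Lemma 1.* The density $f$ of $T_\nu$ is proportional to $(1+r^2/\nu)^{-(\nu+1)/2}$, and the density of $F_{2,\nu-1}$ is $(1+2y/(\nu-1))^{-(\nu+1)/2}$ for $y>0$. The substitution $y=(\nu-1)r^2/(2\nu)$ shows that, for one constant $\kappa>0$,

$$1-\beta=\kappa\int_c^\infty rf(r)\,dr\ge\kappa cp\qquad\text{and}\qquad\beta=\kappa\int_0^c rf(r)\,dr\le\kappa\,\frac c2\Big(\frac12-p\Big).$$

The first inequality uses $r\ge c$, as in the usual bound on Mills' ratio. The second is a case of Chebyshev's integral inequality: since $f$ decreases on $[0,c]$, we have $(r-c/2)f(r)\le(r-c/2)f(c/2)$ there, and the right side integrates to $0$. Hence

$$4p\beta\le\kappa cp\,(1-2p)\le(1-\beta)(1-2p),$$

which rearranges to $2(1+\beta)p\le1-\beta$. The final assertion follows because $p>0$. □

*Proof of Theorem 1.* Let $\beta_i$ be the value of $\beta$ in Lemma 1 for $\nu=n_i-1$ and $c=\sqrt{\mathsf{D}}$. By (4), $\prod_i\beta_i=1-\alpha>1/2$, so every $\beta_i>1/2$. Lemma 1 gives $1-3p_i>\beta_i$ for every $i$. Thus (5) holds, strictly, and Theorem 2 applies. □

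### 7.2 The Two Descriptions of $\mathscr{S}^{\mathrm{PSG}}_{\mathsf{n}}$

Suppose each $\widehat\Psi_i$ is invertible, and let $B_i\equiv\{z:n_i(\widehat\zeta_i-z)^\top\widehat\Psi_i^{-1}(\widehat\zeta_i-z)\le\mathsf{D}\}$. Row $(i,j)$ of EPN's relaxed system $A(x_0)\widehat\zeta\le b'$ says that the minimum of $u_i^\top z_i+v^\top z_j$ over $(z_1,\dots,z_k)\in B_1\times\dots\times B_k$ is at most $\delta$.

By the Cauchy–Schwarz inequality and its equality case, $\min_{z\in B_i}a^\top z=L_i(a)$. The row therefore reads $L_i(u_i)+L_j(v)\le\delta$ if $i\ne j$, and $L_i(w_i)\le\delta$ if $i=j$. The remaining conditions in (3) are redundant, because the triangle inequality gives $L_i(u_i)+L_i(v)\le L_i(w_i)$.

### 7.3 Further Results

*Proof of Corollary 1.* As a function of $\mathsf{D}$, the product in (5) is continuous and nondecreasing, runs from $0$ to $1$, and is strictly increasing where it is positive. So $\mathsf{D}^*$ exists and is unique, and Theorem 2 applies to it. The cutoff in (4) satisfies (5) strictly and hence exceeds $\mathsf{D}^*$. Lowering $\mathsf{D}$ cannot decrease any $L_i(a)$, so it cannot enlarge the set (3). □

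*Proof of Theorem 3.* For (a), repeat the proof of Theorem 2 with only $a=w_i$ in the event $E_i$, so that the factor $3$ becomes $1$.

For (b), integrating the $F$ density gives, for $n_i\ge3$,

$$1-\beta_i=\Big(1+\frac{\mathsf{D}}{n_i-1}\Big)^{-(n_i-2)/2}\le(1+\mathsf{D})^{-1/4},$$

where we used $(n_i-2)/2\ge(n_i-1)/4$ and Bernoulli's inequality. Since $\prod_i\beta_i=1-\alpha<1$, the cutoff in (4) is bounded uniformly in $\mathsf{n}$. The other two cutoffs are smaller, by Corollary 1 and because $1-p_i\ge(1-3p_i)^+$.

The Law of Large Numbers now gives $L_i(a)\to a^\top\zeta_i$ in probability for each fixed $a$. If $x_0$ violates an inequality defining $\mathsf{S}^{\mathsf{G}}$ or $\mathsf{S}^{\mathsf{OG}}$, it therefore violates the corresponding sample inequality with probability tending to $1$. □
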